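\documentclass{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}[1]{\mathbb{I}_{\{ #1 \}}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{\bf On the Unicity of Time-Varying Copula Spectra\\
and Their Wigner-Ville Representation:\\
a Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The unicity of the time-varying copula spectrum is derived directly from the
definition of local strict stationarity, with no further assumption. The
Wigner-Ville representation from which Birr et al.~(2016) deduce it is shown
to be false as stated, and is given a short proof under a necessary and
sufficient condition.

\medskip\noindent
{\bf Keywords}: Copula spectrum, Local stationarity, Quantile-based spectrum,
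Wigner-Ville spectrum.
\end{abstract}

\section{Introduction}

Quantiles and spectra meet in a simple idea: analyze, in place of a time
series, the indicators that it lies below its quantiles. The resulting
{\it copula spectra} require no moments and describe all pairwise serial
dependence. They grew out of the work of Hong~(1999) and Li~(2008), and were
developed for stationary processes by Dette et al.~(2015) and Kley et
al.~(2016). Birr et al.~(2017) made them time-varying by approximating a
triangular array, near each rescaled time point, with a stationary process.
One then has to check that the spectrum depends on the array alone, and not on
the approximation.

This {\it unicity} property is the subject of Birr, Dette, Hallin, Kley and
Volgushev~(2016), henceforth BDHKV.\footnote{All statements attributed to BDHKV
refer to the arXiv text of November 2016. We have not been able to consult the
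2018 journal version.} Under a summability assumption (A) and a continuity
assumption (C), their Proposition~1 asserts that (a)~the series defining the
time-varying copula spectrum converges absolutely, and (b)~its sum is the
uniform limit of the {\it Wigner-Ville spectra} of the array. Unicity, their
Corollary~1, is deduced from~(b). The strategy is that of Dahlhaus~(1996,
Theorem~2.2), which also serves for functional time series (van Delft and
Eichler~2018) and in continuous time (Bitter et al.~2021). A version of~(b)
under different assumptions is Proposition~A.1.1 in the online appendix of
Birr et al.~(2017).

We start instead from the observation that the bivariate distributions of the
approximating process are limits of bivariate distributions of the array.
Unicity is then the uniqueness of a limit, and needs neither Wigner-Ville
spectra nor (A) nor (C). Assertion~(a) follows from one inequality and Fatou's
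lemma.

Assertion~(b) cannot be proved as it stands, because {\it it is false under
(A) and (C) alone}. We give a Gaussian counterexample, and prove (b) for
exactly those arrays for which it is true. They include all the mixing arrays
by which BDHKV illustrate~(A).

The paper is organized in four more sections. Sections~2 and~3 recall
Wigner-Ville spectra and time-varying copula spectra. Section~4 proves~(a),
the corrected form of~(b), and unicity. The counterexample, on which those
proofs do not depend, is in Section~5.

\section{Wigner-Ville spectra}

The time-frequency representation of Wigner~(1932) and Ville~(1948) was
adapted to discrete-time random processes by Martin and Flandrin~(1985). In
the form used here, the Wigner-Ville spectrum at time $t\in\mathbb{Z}$ of a
real square-integrable process $\{Y_t\}$ is
\begin{equation}\label{WVgen}
\omega\mapsto\frac1{2\pi}\sum_{h\in\mathbb{Z}}
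\Cov\big(Y_{\lfloor t+h/2\rfloor},Y_{\lfloor t-h/2\rfloor}\big)e^{-ih\omega}.
\end{equation}
The two time indices differ by exactly $h$, so that for a stationary process
this is the ordinary spectral density.

No stationary approximation enters (\ref{WVgen}). A local spectrum which is a
limit of Wigner-Ville spectra is therefore unique; this is Dahlhaus's
argument. Proving such a limit, however, means controlling all lags at once,
whereas unicity can be checked one lag at a time.

\section{Copula spectra under local strict stationarity}

Let $\{X_{t,T},\,t\in\mathbb{Z}\}$, $T\in\mathbb{N}$, be real-valued processes.
Write $F_{t;T}$ and $F_{r,s;T}$ for the distribution functions of $X_{t,T}$
and $(X_{r,T},X_{s,T})$, and $F_{t;T}^{-1}$ for the quantile function
of~$X_{t,T}$.

\begin{defin}[Birr et al.~2017]
The array $\{X_{t,T}\}$ is {\em locally strictly stationary}, with
approximating processes $\{X_u(t),\,t\in\mathbb{Z}\}$, $u\in(0,1)$, if these
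processes are strictly stationary and the distribution functions $G_h^u$ of
$(X_u(0),X_u(-h))$ satisfy
\begin{equation}\label{LS}
\Vert F_{r,s;T}-G^u_{r-s}\Vert_\infty
\le L\big(\max(|r/T-u|,|s/T-u|)+1/T\big)
\end{equation}
for some constant $L>0$, all $u$ and $T$, and all $1\le r,s\le T$.
\end{defin}

Let $G^u$ and $q^u$ be the distribution and quantile functions of $X_u(0)$.
For $\tau_1,\tau_2\in(0,1)$, the {\it copula cross-covariances} are
\[
\gamma_h^u(\tau_1,\tau_2):=
\Cov\big(\I{X_u(0)\le q^u(\tau_1)},\I{X_u(-h)\le q^u(\tau_2)}\big).
\]
When they are absolutely summable, the {\it time-varying copula spectral
density} is
\[
\mathfrak{f}^u(\omega,\tau_1,\tau_2):=\frac1{2\pi}\sum_{h\in\mathbb{Z}}
\gamma_h^u(\tau_1,\tau_2)e^{-ih\omega},\qquad\omega\in(-\pi,\pi].
\]

We need only one consequence of the definition. Given $u$ and $h$, put
\[
t_0:=\lfloor uT\rfloor,\qquad r:=\lfloor t_0+h/2\rfloor,\qquad
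s:=\lfloor t_0-h/2\rfloor .
\]
Then $r-s=h$, and both $r$ and $s$ are within $|h|+1$ of $uT$. They lie in
$\{1,\dots,T\}$ as soon as $|h|+2\le T\min(u,1-u)$, and (\ref{LS}) gives
\begin{equation}\label{limit}
\Vert F_{r,s;T}-G_h^u\Vert_\infty\le L(|h|+2)/T\longrightarrow0
\qquad\text{as }T\to\infty.
\end{equation}
Sending one argument to infinity yields the same bound for
$\Vert F_{r;T}-G^u\Vert_\infty$ and $\Vert F_{s;T}-G^u\Vert_\infty$.

\section{Representation and unicity of the time-varying copula spectral density}

For $t,h\in\mathbb{Z}$, let
\[
\gamma_{t;T}(h,\tau_1,\tau_2):=\Cov\Big(
\I{X_{\lfloor t+h/2\rfloor,T}\le F^{-1}_{\lfloor t+h/2\rfloor;T}(\tau_1)},
\I{X_{\lfloor t-h/2\rfloor,T}\le F^{-1}_{\lfloor t-h/2\rfloor;T}(\tau_2)}\Big).
\]
The analogue of (\ref{WVgen}) for these indicators is
\[
\mathfrak{W}_{t,T}(\omega,\tau_1,\tau_2):=\frac1{2\pi}\sum_{h\in\mathbb{Z}}
\gamma_{t;T}(h,\tau_1,\tau_2)e^{-ih\omega}.
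\]
From now on the arguments $\tau_1,\tau_2$ are omitted. The assumptions of
BDHKV are the following.
\begin{description}
\item[(A)] The sums $\sum_{h\in\mathbb{Z}}|\gamma_{t;T}(h)|$ are bounded by a
finite constant $K$, uniformly in $t$, $T$, $\tau_1$ and $\tau_2$.
\item[(C)] All the distribution functions $F_{t;T}$ are continuous.
\end{description}
Assumption (A) bounds the total mass of the covariances, but allows that mass
to drift to ever larger lags as $T$ grows. For given $u,\tau_1,\tau_2$, what
is missing is
\begin{description}
\item[(U)] $\displaystyle\lim_{H\to\infty}\limsup_{T\to\infty}R_{T,H}=0$,
\ where \
$\displaystyle R_{T,H}:=\sup_\omega\Big|\sum_{|h|>H}
\gamma_{t_0;T}(h)e^{-ih\omega}\Big|$.
\end{description}
Both (A) and (U) hold if the $|\gamma_{t;T}(h)|$ are bounded by a summable
sequence depending on $h$ only. This is so when the $\alpha$-mixing
coefficients of all the processes $\{X_{t,T}\}$ are bounded by one summable
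sequence $\alpha(k)$, since then $|\gamma_{t;T}(h)|\le\alpha(|h|)$ for $h\ne0$
by the definition of those coefficients. The example given by BDHKV is
$\alpha(k)=Ck^{-\delta}$ with $\delta>1$.

\begin{prop}\label{main}
Suppose that $\{X_{t,T}\}$ is locally strictly stationary and satisfies
{\bf (A)} and {\bf (C)}. Fix $u,\tau_1,\tau_2\in(0,1)$ and let
$t_0=\lfloor uT\rfloor$. Then
\begin{enumerate}
\item[(a)] $\sum_{h\in\mathbb{Z}}|\gamma_h^u|\le K$;
\item[(b)] the representation
\begin{equation}\label{rep}
\sup_{\omega\in(-\pi,\pi]}
\big|\mathfrak{f}^u(\omega)-\mathfrak{W}_{t_0,T}(\omega)\big|
\longrightarrow0\qquad\text{as }T\to\infty
\end{equation}
holds if and only if {\bf (U)} does.
\end{enumerate}
\end{prop}

\noindent\textbf{Proof.}
Fix $h$, take $r,s$ as in (\ref{limit}), and put $x=q^u(\tau_1)$,
$y=q^u(\tau_2)$. As a uniform limit of continuous functions, $G^u$ is
continuous, so $G^u(x)=\tau_1$ and $G^u(y)=\tau_2$. By (C), the events
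\[
E_1=\{X_{r,T}\le F_{r;T}^{-1}(\tau_1)\},\qquad
E_2=\{X_{s,T}\le F_{s;T}^{-1}(\tau_2)\}
\]
have these same probabilities. One of the events $E_1$ and $\{X_{r,T}\le x\}$
contains the other, so they differ by an event of probability
$|F_{r;T}(x)-G^u(x)|$. The same reasoning applies to $E_2$ and
$\{X_{s,T}\le y\}$. Replacing $E_1$ and $E_2$ in turn, we get
\begin{align}
|\gamma_{t_0;T}(h)-\gamma_h^u|
&=|\Prob(E_1\cap E_2)-G_h^u(x,y)|\nonumber\\
&\le|F_{r;T}(x)-G^u(x)|+|F_{s;T}(y)-G^u(y)|\label{key}\\
&\qquad+|F_{r,s;T}(x,y)-G_h^u(x,y)|.\nonumber
\end{align}
By (\ref{limit}), then, $\gamma_{t_0;T}(h)\to\gamma_h^u$ for every $h$.
Fatou's lemma and (A) give~(a).

For (b), let
$D_T:=2\pi\sup_\omega|\mathfrak{f}^u(\omega)-\mathfrak{W}_{t_0,T}(\omega)|$.
By the triangle inequality,
\begin{equation}\label{split}
|D_T-R_{T,H}|\le\sum_{|h|\le H}|\gamma_{t_0;T}(h)-\gamma_h^u|
+\sum_{|h|>H}|\gamma_h^u| .
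\end{equation}
The first sum tends to zero as $T\to\infty$ and, by (a), the second does as
$H\to\infty$. Hence $\limsup_TD_T=\lim_H\limsup_TR_{T,H}$, which proves~(b).
\hfill$\square$

\medskip

The argument by nested events is the usual one for the Lipschitz property of
a joint distribution function with respect to its margins (see Nelsen~2006,
Lemma~2.1.5), and it is well known that convergence in law to a limit with
continuous margins entails convergence of copulas (see Lindner and
Szimayer~2005). BDHKV reach a termwise estimate through Sklar's theorem, and
use its rate to cut both series at lag $T^{1/3}$. Above, neither Sklar's
theorem nor a rate is used.

Unicity is a corollary of (\ref{limit}) alone.

\begin{corol}\label{unique}
For every locally strictly stationary array, the distribution functions
$G_h^u$ and the cross-covariances $\gamma_h^u$ are the same for all choices of
approximating processes. So is $\mathfrak{f}^u$ whenever it exists, in
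particular under {\bf (A)} and {\bf (C)}.
\end{corol}

\noindent\textbf{Proof.}
By (\ref{limit}), $G_h^u=\lim_TF_{r,s;T}$, and the right-hand side involves
only the array. In turn, $G_h^u$ determines $G^u$, $q^u$ and $\gamma_h^u$.
Existence under (A) and (C) is Proposition~\ref{main}(a).
\hfill$\square$

\section{A counterexample}

In their proof of (\ref{rep}), BDHKV invoke (A) to discard the lags
$|h|>T^{1/3}$ from $\mathfrak{W}_{t_0,T}$. That step is not valid, and the
next result shows that it cannot be repaired. Let $\Phi$ and $\varphi$ be the
standard normal distribution function and density.

\begin{prop}\label{counter}
There is a locally strictly stationary array satisfying {\bf (A)} and
{\bf (C)} such that, for all $u,\tau_1,\tau_2\in(0,1)$ and
$t_0=\lfloor uT\rfloor$,
\[
\lim_{T\to\infty}\big(\mathfrak{W}_{t_0,T}(0)-\mathfrak{f}^u(0)\big)
=\frac{\varphi(\Phi^{-1}(\tau_1))\,\varphi(\Phi^{-1}(\tau_2))}{4\pi}>0 .
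\]
\end{prop}

\noindent\textbf{Proof.}
Put $m=\lfloor\sqrt T\rfloor$. Let $\rho_T(0)=1$, let $\rho_T(h)=|h|/(2T)$ for
$1\le|h|\le m$, and let $\rho_T(h)=0$ for $|h|>m$. Then
\begin{equation}\label{mass}
\sum_{h\ne0}\rho_T(h)=\frac{m(m+1)}{2T}\le1,
\qquad \max_{h\neq0}\rho_T(h)\le\frac1{2\sqrt T}\le\frac12 .
\end{equation}
Thus $\sum_h\rho_T(h)e^{-ih\omega}\ge0$ for all $\omega$, and $\rho_T$ is the
autocovariance function of a centered stationary Gaussian process
$\{X_{t,T},\,t\in\mathbb{Z}\}$. Its margins are standard normal, so (C) holds.

Let $\Phi_\rho$ and $\varphi_\rho$ be the distribution function and density of
a standard bivariate normal vector with correlation $\rho\in(-1,1)$. The
identity $\partial_\rho\Phi_\rho=\varphi_\rho$ of Plackett~(1954), together
with $0<\varphi_v\le(2\pi\sqrt{1-v^2})^{-1}<1$ for $0\le v\le1/2$, gives
\begin{equation}\label{plackett}
0\le\Phi_\rho(x,y)-\Phi(x)\Phi(y)=\int_0^\rho\varphi_v(x,y)\,dv\le\rho
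\end{equation}
for all $x,y\in\mathbb{R}$ and $0\le\rho\le1/2$.

For every $u$, take $\{X_u(t)\}$ to be i.i.d.\ standard normal. The left-hand
side of (\ref{LS}) vanishes if $r=s$. Otherwise, by (\ref{plackett}), it is at
most
\[
\rho_T(r-s)\le\frac{|r-s|}{2T}\le\max(|r/T-u|,|s/T-u|).
\]
So the array is locally strictly stationary with $L=1$. Also,
$|\gamma_{t;T}(0)|\le1/4$ and, by (\ref{plackett}),
$0\le\gamma_{t;T}(h)\le\rho_T(h)$ for $h\ne0$. In view of (\ref{mass}), (A)
holds with $K=5/4$.

Finally, $\gamma_0^u=\gamma_{t_0;T}(0)$, and $\gamma_h^u=0$ for $h\ne0$. With
$x=\Phi^{-1}(\tau_1)$ and $y=\Phi^{-1}(\tau_2)$, it follows from (\ref{mass})
and the continuity of $v\mapsto\varphi_v(x,y)$ at zero that
\begin{align*}
2\pi\big(\mathfrak{W}_{t_0,T}(0)-\mathfrak{f}^u(0)\big)
&=\sum_{1\le|h|\le m}\int_0^{\rho_T(h)}\varphi_v(x,y)\,dv\\
&=\big(\varphi(x)\varphi(y)+o(1)\big)\frac{m(m+1)}{2T}.
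\end{align*}
The last factor tends to $1/2$.
\hfill$\square$

\medskip

Only times within $O(\sqrt T)$ of $uT$ contribute in this example, so the
failure is not caused by variables outside the observation period
$\{1,\dots,T\}$.

We conclude with what does remain true under (A) and (C) alone. Let
$H_T\to\infty$ be integers with $H_T=o(\sqrt T)$. For large $T$ and all
$|h|\le H_T$, (\ref{limit}) bounds the right-hand side of (\ref{key}) by
$3L(|h|+2)/T$, which is the termwise estimate of BDHKV. With $H=H_T$, the
right-hand side of (\ref{split}) is therefore $O(H_T^2/T)+o(1)=o(1)$. This has
two consequences. First, the {\it truncated} Wigner-Ville spectrum always
converges:
\[
\sup_\omega\Big|\mathfrak{f}^u(\omega)-\frac1{2\pi}\sum_{|h|\le H_T}
\gamma_{t_0;T}(h)e^{-ih\omega}\Big|\longrightarrow0 .
\]
Here $o(\sqrt T)$ cannot be replaced by $O(\sqrt T)$, since truncation at lag
$\lfloor\sqrt T\rfloor$ leaves the Wigner-Ville spectrum of the counterexample
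unchanged. Second, $D_T-R_{T,H_T}\to0$. The choice
$H_T=\lfloor T^{1/3}\rfloor$ shows that (U) is equivalent to the very step
which BDHKV attribute to (A). Proposition~\ref{main} thus assumes nothing
beyond what their proof uses.

\end{document}
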